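\documentclass[preprint,11pt,fleqn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\IR}{{\mathbb{R}}}
\newcommand{\IZ}{{\mathbb{Z}}}
\newcommand{\tT}{\intercal}

\begin{document}

\begin{frontmatter}

\title{A sum-of-squares proof of the spectral bound for the $\tau$-plus-diagonal preconditioner for Riesz space fractional diffusion equations in convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit the linear systems produced by volume penalization and the implicit shifted Gr\"unwald scheme for two-dimensional Riesz space fractional diffusion equations with orders in $(1,2)$ and positive constant diffusivities. Huang and Sun showed that, if the Toeplitz factors are replaced by their $\tau$ matrices and the penalty matrix is kept, then all eigenvalues of the preconditioned matrix lie in $(1/2,3/2)$. We give a short and self-contained proof of this theorem. The Toeplitz quadratic form is written as a sum of squared differences, in which the entries of the Hankel correction occur as the weights between grid points and mirror points. Both bounds, as well as the definiteness of the preconditioner, then follow from $(a\pm b)^2\ge0$. Neither the eigenvalues of the $\tau$ matrices nor any earlier spectral estimate is needed.
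\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:int}
We are concerned with the Riesz space fractional diffusion problem
\begin{align}\label{model}
& \frac{\partial u}{\partial t}=k_x\frac{\partial ^{\alpha_1}u}{\partial|x|^{\alpha_1}}+
k_y\frac{\partial ^{\alpha_2}u}{\partial|y|^{\alpha_2}}+f(u,x,y,t), && (x,y,t)\in\Omega\times (0,T], \\
& u(x,y,0)=u_0(x,y), && (x,y)\in \Omega, \\ \label{boundary}
&u(x,y,t)=0, && (x,y,t)\in \partial\Omega\times (0,T],
\end{align}
where $\Omega\subset\IR^2$ is bounded and convex, $k_x,k_y>0$ are constants, and $1<\alpha_1,\alpha_2<2$. The Riesz derivative of order $\alpha$ is the sum of the left and right Riemann--Liouville derivatives, multiplied by $c_\alpha=-1/(2\cos(\alpha\pi/2))>0$.

Huang and Sun \cite{HS} embedded $\Omega$ in a rectangle by volume penalization \cite{ABF}. Their coefficient matrix $M$ is a two-level Toeplitz matrix plus a diagonal matrix. Replacing its Toeplitz factors by $\tau$ matrices \cite{BB}, which the sine transform diagonalizes, gives a preconditioner $P$. The main spectral result of their paper \cite[Lemma 4.5]{HS} is that the eigenvalues of $P^{-1}M$ lie in $(1/2,3/2)$, whatever the step sizes and the penalty parameter.

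The substance of the proof in \cite{HS} is a theorem quoted from Huang, Lin, Ng and Sun \cite{HLNS}. Written out, the argument has three stages. Firstly, the cosine formula for the eigenvalues of a $\tau$ matrix is used to show that the preconditioner is definite \cite[Lemmas 3.1, 3.2]{HLNS}, \cite[Lemma 4.2]{HS}. Secondly, the signs of the entries of the $\tau$ matrix are determined, a generalized eigenvalue problem for the Hankel correction is examined at the largest component of an eigenvector, and the resulting quotient is bounded through absolute row sums \cite[Lemmas 4.2, 4.3]{HLNS}. Thirdly, the estimate is carried to two dimensions and then to the penalized matrix by Rayleigh quotients \cite[Lemma 4.6, Theorem 4.7]{HLNS}, \cite[Lemma 4.5]{HS}.

Lin and Ng \cite[(3.15)]{LN}, working on a related problem, shortened the third stage by adding matrix inequalities, and we shall do the same. The first two stages persist in the later work known to us. For instance, each of \cite{LN,LH,QLHH} proves definiteness from the cosine formula, and then either quotes the one-dimensional bound or derives it with reference to \cite{HLNS}.

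In this paper, we replace these two stages by a single inequality, namely \eqref{key} below. We write the Toeplitz form as a sum of squares over pairs of integers, and keep only the pairs that join a grid point to another grid point or to the mirror image of a grid point. This reduces the theorem to
$$
a^2-ab+b^2\ge ab,\qquad a^2-ab+b^2\ge-3ab,
$$
that is, to $(a\mp b)^2\ge0$. The diagonalization, the cosine formula and the estimate of eigenvector components are no longer needed, and the definiteness of $P$ becomes a consequence instead of a prerequisite.

The theorem is due to \cite{HS,HLNS}, and we use the same properties of the Toeplitz entries as \cite{HLNS}; our contribution is the argument. Its ingredients are classical. The sum of squares is the energy of a weighted graph. The link between Hankel corrections and reflection at the boundary is the method of images; see Strang and MacNamara \cite{SM}. Comparing a monotone kernel at a point and at its mirror image is the basic step of two-point rearrangement \cite{BT}. Comparing two assembled forms through their small summands follows Wathen \cite{W}.

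The paper has three further sections. Section \ref{FDM} describes the linear system and verifies the required properties of its entries. Section \ref{prec} defines the preconditioner and proves the spectral bound. Section \ref{conclusion} comments on the scope of the proof.

\section{Finite difference discretization}\label{FDM}
We recall the linear system of \cite{HS}. Take a rectangle containing $\Omega$, and on it a uniform grid with $n_1\times n_2$ interior points and mesh sizes $h_x,h_y$. Let $\Delta t>0$ be the time step and $\eta>0$ the penalty parameter, and put
$$
c_x=\frac{\Delta t\,k_xc_{\alpha_1}}{h_x^{\alpha_1}}>0,\qquad
c_y=\frac{\Delta t\,k_yc_{\alpha_2}}{h_y^{\alpha_2}}>0.
$$
The Gr\"unwald coefficients of order $\alpha$ are
\begin{equation}\label{g_form}
g_0=1,\qquad g_l=\left(1-\frac{\alpha+1}{l}\right)g_{l-1},\quad l\ge1.
\end{equation}
Denote by $G_n^{(\alpha)}=[t_{|i-j|}]_{n\times n}$ the symmetric Toeplitz matrix whose first column $[t_0,\dots,t_{n-1}]^{\tT}$ consists of the first $n$ terms of the sequence
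$$
2g_1,\quad g_0+g_2,\quad g_3,\quad g_4,\quad\dots.
$$
At each time step, the penalized scheme for \eqref{model}--\eqref{boundary} requires the solution of a linear system with the matrix
\begin{equation}\label{M}
M=I-A+D,\qquad A=I_{n_2}\otimes A_x+A_y\otimes I_{n_1},
\end{equation}
where $A_x=c_xG_{n_1}^{(\alpha_1)}$ and $A_y=c_yG_{n_2}^{(\alpha_2)}$. The penalty matrix $D$ is diagonal, with entry $0$ at the grid points in $\Omega$ and $\Delta t/\eta$ at the others.

The following properties are standard \cite{MT,HLNS}. We include their verification for completeness.

\begin{lemma}\label{t-property}
For $\alpha\in(1,2)$ and $n\ge1$, the entries of $G_n^{(\alpha)}$ satisfy
\begin{equation}\label{hyp}
t_1\ge t_2\ge\dots\ge t_{n-1}\ge0,\qquad t_0+2\sum_{k=1}^{n-1}t_k<0.
\end{equation}
\end{lemma}
\begin{proof}
We have $g_1=-\alpha$ and $g_2=\alpha(\alpha-1)/2>0$, and the factor in \eqref{g_form} lies in $(0,1)$ for $l\ge3$. Hence $g_2>g_3>\dots>0$, which gives the first property. By \eqref{g_form}, $\alpha g_l=lg_l-(l+1)g_{l+1}$ for $l\ge0$. Thus, for $n\ge2$,
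$$
t_0+2\sum_{k=1}^{n-1}t_k=2\sum_{l=0}^{n}g_l=-\frac{2(n+1)}{\alpha}\,g_{n+1}<0.
$$
For $n=1$, the second property reads $-2\alpha<0$.
\end{proof}

\section{Preconditioning}\label{prec}
In this section, we first write down the entries of the Hankel correction, and then bound the spectrum of the preconditioned matrix.

\subsection{$\tau$ preconditioner}
The $\tau$ matrix \cite{BB} of a real symmetric Toeplitz matrix $T_n=[t_{|i-j|}]_{n\times n}$ is
$$
\tau(T_n)=T_n-H_n,
$$
where $H_n=[h_{ij}]_{n\times n}$ is the Hankel matrix with antidiagonals $t_2,\dots,t_{n-1},0,0,0,t_{n-1},\dots,t_2$, and $H_n=0$ for $n\le2$. From now on, we set $t_k=0$ for $k\ge n$. The definition of $H_n$ then reads
\begin{equation}\label{h}
h_{ij}=t_{i+j}+t_{2n+2-i-j},\qquad 1\le i,j\le n.
\end{equation}
At most one of the two summands is nonzero, since their indices add up to $2n+2$. These indices are the distances from $i$ to the points $-j$ and $2n+2-j$, which are the mirror images of $j$ in the boundary points $0$ and $n+1$.

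The preconditioner for \eqref{M} analysed in \cite{HS} is
\begin{equation}\label{P}
P=I-\tau_1(A)+D,\qquad \tau_1(A)=I_{n_2}\otimes\tau(A_x)+\tau(A_y)\otimes I_{n_1}.
\end{equation}

\subsection{Spectral analysis}
We begin with the one-dimensional estimate.

\begin{lemma}\label{one-dim}
Let $T_n$ be a real symmetric Toeplitz matrix satisfying \eqref{hyp}. Then the matrices
$$
\tau(T_n)-2T_n=-T_n-H_n\quad\text{and}\quad 2T_n-3\tau(T_n)=-T_n+3H_n
$$
are positive definite.
\end{lemma}
\begin{proof}
Let $v\in\IR^n$ be nonzero, and set $v_p=0$ for all integers $p\notin\{1,\dots,n\}$. Expanding the squares and using \eqref{hyp}, we have
\begin{equation}\label{energy}
\sum_{\substack{p,q\in\IZ\\ p<q}}t_{q-p}(v_p-v_q)^2
=\Big(t_0+2\sum_{k=1}^{n-1}t_k\Big)v^{\tT}v-v^{\tT}T_nv<-v^{\tT}T_nv.
\end{equation}
All terms on the left are nonnegative. Keep only those for which $\{p,q\}$ is contained in $\{1,\dots,n\}$, or equals $\{i,-j\}$ or $\{i,2n+2-j\}$ with $1\le i,j\le n$. These pairs are distinct, and $v$ vanishes at the mirror points. Therefore, by \eqref{h},
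\begin{equation}\label{key}
\begin{split}
-v^{\tT}T_nv&>\sum_{1\le i<j\le n}t_{j-i}(v_i-v_j)^2+\sum_{i,j=1}^{n}h_{ij}v_i^2\\
&\ge\sum_{i,j=1}^{n}h_{ij}\,\frac{(v_i-v_j)^2+v_i^2+v_j^2}{2}
=\sum_{i,j=1}^{n}h_{ij}\,(v_i^2-v_iv_j+v_j^2).
\end{split}
\end{equation}
The second inequality uses $h_{ij}=h_{ji}\le t_{j-i}$ for $i<j$. This holds because $h_{ij}$ equals one of the two summands in \eqref{h}, and both of their indices exceed $j-i$.

Since $(v_i\mp v_j)^2\ge0$, the last bracket in \eqref{key} is at least $v_iv_j$ and at least $-3v_iv_j$. As $h_{ij}\ge0$, we conclude that $-v^{\tT}T_nv$ exceeds both $v^{\tT}H_nv$ and $-3v^{\tT}H_nv$.
\end{proof}

The result of Huang and Sun now follows by addition.

\begin{theorem}\label{main}
Let $\alpha_1,\alpha_2\in(1,2)$, $n_1,n_2\ge1$ and $c_x,c_y>0$, and let $D$ be any nonnegative diagonal matrix of order $n_1n_2$. Define $M$ and $P$ by \eqref{M} and \eqref{P}. Then $P$ is symmetric positive definite, and every eigenvalue $\lambda$ of $P^{-1}M$ is real and satisfies
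$$
\frac12<\lambda<\frac32.
$$
\end{theorem}
\begin{proof}
By Lemma \ref{t-property}, both $A_x$ and $A_y$ satisfy \eqref{hyp}. Hence, by Lemma \ref{one-dim},
\begin{align*}
2M-P&=(I+D)+I_{n_2}\otimes\big(\tau(A_x)-2A_x\big)+\big(\tau(A_y)-2A_y\big)\otimes I_{n_1},\\
3P-2M&=(I+D)+I_{n_2}\otimes\big(2A_x-3\tau(A_x)\big)+\big(2A_y-3\tau(A_y)\big)\otimes I_{n_1}
\end{align*}
are sums of symmetric positive definite matrices. So is their sum $2P$. If $Mz=\lambda Pz$ with $z\ne0$, then
$$
2\lambda-1=\frac{z^*(2M-P)z}{z^*Pz}>0,\qquad 3-2\lambda=\frac{z^*(3P-2M)z}{z^*Pz}>0,
$$
as required.
\end{proof}

The next two remarks interpret the proof and are not needed for it.

\begin{remark}
The constants come from a matrix of order two. Let $R(v)\ge0$ be the difference between the two ends of \eqref{key}. Then
\begin{align*}
-v^{\tT}T_nv&=R(v)+\sum_{i,j=1}^nh_{ij}(v_i^2-v_iv_j+v_j^2),\\
-v^{\tT}\tau(T_n)v&=R(v)+\sum_{i,j=1}^nh_{ij}(v_i^2+v_j^2).
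\end{align*}
Thus the Hankel correction leaves $R$ unchanged, and in every other summand it replaces
$\left[\begin{smallmatrix}1&-1/2\\-1/2&1\end{smallmatrix}\right]$
by the identity. The eigenvalues of this matrix are $1/2$ and $3/2$. The same two numbers arise in the same way for the diagonally scaled mass matrix of linear finite elements in one dimension {\rm\cite{W}}.
\end{remark}

\begin{remark}
The two conditions in \eqref{hyp} also underlie the proof in {\rm\cite{HLNS}}. The sign pattern found in Lemma 4.2 of that paper corresponds here to the fact that a mirror image of $j$ is farther from $i$ than $j$ is. The row sum computation in its Lemma 4.3 corresponds to the omission of nonnegative terms from \eqref{energy}. There, these facts are inserted into an estimate for an eigenvector of $\tau(T_n)^{-1}H_n$, after definiteness has been proved separately. Here, they give both bounds and definiteness at once.
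\end{remark}

\section{Concluding remarks}\label{conclusion}
We have derived the bound $(1/2,3/2)$ for the spectrum of $P^{-1}M$ from one sum-of-squares inequality, for all orders in $(1,2)$ and with no restriction on the step sizes or the penalty parameter. The proof of Theorem \ref{main} applies unchanged to a Kronecker sum of any number of symmetric Toeplitz factors satisfying \eqref{hyp}, and with any symmetric positive semidefinite matrix in place of $I+D$. Taking this matrix to be zero recovers the multi-dimensional bound of \cite[Theorem 4.7]{HLNS}.

Like the original result, Theorem \ref{main} concerns the matrix $P$. The computations in \cite{HS} use a cheaper approximation $\hat P$, and the spectrum of $\hat P^{-1}M$ is left open in \cite[Remark 4.1]{HS}. We make no claim about that matrix. For the stability and convergence of the difference scheme, which are independent of the spectral bound, and for numerical experiments, we refer to \cite{HS}.

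\end{document}
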